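# Log Density Gradient Provably Beats Value Critics: Minimax Rates for Policy Gradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy gradient can be estimated from raw returns, from a learned Q-function, or from a learned log density gradient, which is the gradient of the log stationary distribution. Katdare, Joshi and Driggs-Campbell (2024) suggested that the third route needs fewer samples. We prove this in the minimax sense. We study average reward problems with bounded value function and bounded log density gradient, and with no bound on the mixing time. From $m$ transitions collected in stationary rollouts, the minimax error is of order $m^{-1/3}$ with no function class, $m^{-3/8}$ with a class containing the Q-function, and $m^{-1/2}$ with a class containing the log density gradient. From single transitions the three orders are $1$, $m^{-1/4}$ and $m^{-1/2}$. We determine the rates for every intermediate rollout length, with no logarithmic gaps. The lower bounds hold even for estimators that choose their own actions. The $m^{-1/2}$ rate is attained by an online algorithm that needs no backward samples, discriminator class or completeness assumption. Finally, adding a log density gradient class to a value class gives a polynomial improvement even on a single trajectory.

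## 1 Introduction

Policy gradient methods improve a policy by following a sampled estimate of the gradient of its performance. REINFORCE builds this estimate from returns (Williams, 1992; Baxter and Bartlett, 2001). Actor-critic methods build it from a learned value function (Sutton et al., 1999; Mnih et al., 2016). For the average reward objective, both usually truncate or discount the future, which leaves a residual error.

Morimura et al. (2010) proposed to learn the gradient of the log stationary distribution instead. Katdare et al. (2024) developed this **log density gradient** approach and argued, with gridworld evidence, that it can reduce sample complexity. Their finite-sample theorem bounds the duality gap of a linear min-max problem. It leaves open how accurate the resulting policy gradient is, and whether a better value-based method could match it.

We answer both questions by computing the best possible error under each kind of prior knowledge. The table gives the number of transitions that are necessary and sufficient for error $\varepsilon$.

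| Prior knowledge | Single transitions | Rollouts of any length |
|---|---|---|
| None | impossible | $\Theta(\varepsilon^{-3})$ |
| A class containing the Q-function | $\Theta(\varepsilon^{-4})$ | $\Theta(\varepsilon^{-8/3})$ |
| A class containing the log density gradient | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ |

The paper makes three contributions. **1.** We give a log density gradient algorithm whose policy gradient error is $O(m^{-1/2})$, with no dependence on mixing time or feature conditioning. It allows arbitrary finite classes and misspecification, and it has a polynomial-time version for linear classes. **2.** We prove matching upper and lower bounds for critic-free and value-based estimation. Even when the Q-function is one of two known candidates, no estimator beats $m^{-3/8}$. **3.** We prove a separation on a single trajectory, where every sample is an environment step.

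Section 2 states the problem and the main theorem, and Section 3 reviews earlier work. Section 4 presents the algorithm, Section 5 the limits of the classical approaches, and Section 6 the single-trajectory result. The longer proofs are in the appendix.

## 2 Background and Motivation

**Notation.** $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

A Markov decision process (MDP) has finite state and action spaces $\mathcal S,\mathcal A$ and a kernel $\mathcal P(r,s'\mid s,a)$ with rewards in $[-1,1]$. The policy $\pi_\theta$, $\theta\in\mathbb R^n$, is positive and differentiable in $\theta$. We assume that it induces an irreducible chain, with stationary distribution $d_\theta$ and average reward $J(\theta)$. We fix $\theta$, drop it from the notation, and write

$$g(s,a)=\nabla_\theta\log\pi_\theta(a\mid s),\qquad u^\star(s)=\nabla_\theta\log d_\theta(s).$$

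The state-action log density gradient is $u^\star+g$. Since $g$ is known, we work with $u^\star$. A *stationary transition* $(s,a,r,s')$ has $s\sim d$ and $a\sim\pi(\cdot\mid s)$. Expectations in these letters refer to such a transition.

The value functions are determined by

$$Q(s,a)=\mathbb E[r-J+V(s')\mid s,a],\qquad V(s)=\sum_a\pi(a\mid s)Q(s,a),\qquad \mathbb E V(s)=0.$$

The policy gradient theorem and direct differentiation of $J=\mathbb E r$ give, respectively,

$$\nabla J=\mathbb E[g(s,a)Q(s,a)]=\mathbb E[(u^\star(s)+g(s,a))(r-J)].\tag{1}$$

Replacing $Q$ by its $\gamma$-discounted version leaves the residual $(1-\gamma)\mathbb E[u^\star(s)V_\gamma(s)]$ (Katdare et al., 2024, Proposition 2). The residual is thus governed by the log density gradient and the value function. We bound these two and assume nothing about mixing.

**Assumption 1.** For all $s,a$, we have $\|g(s,a)\|\le1$, $\|u^\star(s)\|\le1$ and $|V(s)|\le1$.

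**Sampling model.** An estimator knows $\mathcal S,\mathcal A$ and the policy. It has a budget of $m$ transitions and a rollout limit $L\in\{1,2,\dots,\infty\}$. Each rollout starts at a fresh state drawn from $d$ and lasts between $1$ and $L$ transitions. The estimator may choose its actions and rollout lengths adaptively. With $L=1$ and on-policy actions, this is the model of Katdare et al. All our upper bounds use on-policy actions.

We compare three kinds of prior knowledge:

- **none:** nothing further is given;
- **Q:** a class of at most $N$ functions containing $Q$ is given, and their $\pi$-averages form a class $\mathcal V$ bounded by $1$;
- **ldg:** a class $\mathcal U$ of at most $N$ functions containing $u^\star$ is given, all bounded in norm by $1$.

Let $\mathfrak R_{\rm none},\mathfrak R_Q,\mathfrak R_{\rm ldg}$ be the corresponding values of $\inf_{\hat G}\sup\mathbb E\|\hat G-\nabla J\|$. The supremum is over all MDPs and policies satisfying Assumption 1, and over all admissible classes.

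**Theorem 1.** *For all $m\ge1$, $L\ge1$ and $N\ge2$,*

$$\mathfrak R_{\rm none}\asymp m^{-1/3}+L^{-1},\qquad \mathfrak R_Q\asymp m^{-3/8}+m^{-1/4}L^{-1/2},\qquad \mathfrak R_{\rm ldg}\asymp m^{-1/2}.$$

*Precisely, each risk lies between $c$ and $C\sqrt{\log N}$ times the stated rate. The lower bounds already hold with two actions, one parameter and $N=2$.*

## 3 Related Work

### 3.1 Policy Gradient Methods

Huang and Jiang (2024) estimate log occupancy gradients by regression in finite-horizon problems, under a completeness condition. Comte et al. (2025) exploit stationary distributions of known exponential-family form, and observe an advantage over actor-critic experimentally. Efficient off-policy gradient estimators use several nuisance functions (Kallus and Uehara, 2020) or a Bellman-complete class (Ni et al., 2022). We know of no earlier information-theoretic separation between log density and value-based gradient estimation.

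### 3.2 Density Ratio Learning

The balance equation we use is the derivative of the one in Liu et al. (2018). Min-max estimators for such equations rely on a second function class (Uehara et al., 2020). Van der Laan and Kallus (2026) remove that class for occupancy ratios, through a contraction argument whose modulus is the discount factor. Our argument uses no contraction. Our lower bounds hide latent states behind random labels, as in Foster et al. (2022) and Jia et al. (2024).

### 3.3 Temporal Difference Methods

Ollivier (2018) showed that a critic's error in the Dirichlet seminorm controls the bias of the policy gradient. Liu and Olshevsky (2021) proved a horizon-free $m^{-1/2}$ bound on the square of that error for linear temporal difference (TD) learning. Our $m^{-1/4}$ upper bound at $L=1$ is in essence the combination of their results. Faster average reward TD rates depend on a condition number (Tian et al., 2026). Theorem 1 shows that value critics cannot reach the fast rate without some such dependence, while the log density gradient can.

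## 4 Online Log Density Gradient

For a function $f$ on $\mathcal S$, set $\|f\|_d^2=\mathbb E\|f(s)\|^2$ and $\|f\|_{\rm D}^2=\mathbb E\|f(s')-f(s)\|^2$. The second is the Dirichlet seminorm, up to normalization.

**Lemma 1.** *For all $h:\mathcal S\to\mathbb R$ and $f:\mathcal S\to\mathbb R^n$,*

$$\mathbb E[(u^\star(s)+g(s,a))(h(s')-h(s))]=0,\tag{2}$$

$$\mathbb E\langle f(s),f(s)-f(s')\rangle=\tfrac12\|f\|_{\rm D}^2,\tag{3}$$

$$\|\mathbb E[f(s)(r-J)]\|\le\|V\|_d\,\|f\|_{\rm D}.\tag{4}$$

*Proof.* For every $\theta$, the states $s$ and $s'$ have the same law. Differentiating $\mathbb E_\theta[h(s')-h(s)]=0$ gives (2), and expanding the square gives (3). By the Bellman equation and stationarity,

$$\mathbb E[f(s)(r-J)]=\mathbb E[f(s)(V(s)-V(s'))]=\mathbb E[(f(s')-f(s))V(s')].$$

Cauchy–Schwarz gives (4). ∎

Equation (2) is the source of the separation. Suppose a candidate has error $f$, and we use $f$ as the test function. By (3), the signal is $\frac12\|f\|_{\rm D}^2$. In TD learning the noise multiplies $f(s)$, so it stays large when $f$ varies slowly. In (2) it multiplies $f(s')-f(s)$, so the variance is at most a constant times the signal.

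Second-order online methods turn such a variance bound into a fast rate (Koolen et al., 2016). We use the Prod update (Cesa-Bianchi et al., 2007; Gaillard et al., 2014). Suppose that $g$ and all members of $\mathcal U$ are bounded in norm by $W$, and write $g_t=g(s_t,a_t)$.

> **Algorithm 1: Online Log Density Gradient**
>
> Draw $3m$ independent stationary transitions. Let $p_1$ be uniform on $\mathcal U$ and let $\eta=1/(64W^2)$. For $t=1,\dots,m$, set
>
> 1. $u_t=\sum_u p_t(u)\,u$;
> 2. $\psi_t(u)=\langle u_t(s_t)+g_t,\ (u-u_t)(s_t')-(u-u_t)(s_t)\rangle$;
> 3. $p_{t+1}(u)=p_t(u)(1+\eta\psi_t(u))$.
>
> With $\hat u=\frac1m\sum_{t\le m}u_t$, return $\hat G=\frac1m\sum_{t=m+1}^{2m}(\hat u(s_t)+g_t)(r_t-r_{t+m})$.

Each $p_t$ is a probability vector, because $|\eta\psi_t|\le1/8$ and $\sum_up_t(u)\psi_t(u)=0$. The next result needs neither Assumption 1 nor realizability.

**Theorem 2.** *Let $|\mathcal U|\le N$ and $\epsilon_0=\min_{u\in\mathcal U}\|u-u^\star\|_d$. With probability at least $1-\delta$,*

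$$\|\hat G-\nabla J\|\le C(1+\|V\|_d)\left(W\sqrt{\frac{\log N+\log(2/\delta)}m}+\epsilon_0\right).$$

*Let $\Phi:\mathcal S\to\mathbb R^k$ satisfy $\|\Phi(s)\|\le1$. For the linear class $\{\zeta^T\Phi:\|\zeta\|_F\le W\}$, a polynomial-time algorithm satisfies the same bound with $\log N$ replaced by $1+kn\log(1+m)$.*

The proof is in Appendix A.1. The function $\hat u$ is learned without rewards, so it can be reused for any reward function.

The theorem also covers discounting when the initial distribution can be sampled. Reset the chain to that distribution with probability $1-\gamma$ at each step. Then $d$ is the discounted occupancy and $V$ is the centered discounted value function, so no further factor $1/(1-\gamma)$ appears.

## 5 Limits of Classical Policy Gradient

### 5.1 Achievable Rates

**Proposition 1.** *For every integer $1\le\ell\le L$,*

$$\mathfrak R_{\rm none}\le C\left(\sqrt{\ell/m}+\ell^{-1}\right),\qquad \mathfrak R_Q\le C\left(\sqrt{\ell/m}+\ell^{-1/2}\Big(\frac{\log N}{m}\Big)^{1/4}\right).$$

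The estimators are truncated REINFORCE and $\ell$-step actor-critic. They are analyzed in Appendix A.2. We now show that neither can be improved.

### 5.2 A Hard Family of MDPs

The actions are $\pm1$ and the policy is $\pi_\theta(a\mid s)\propto e^{\theta a}$. We work at $\theta=0$, so $g=a$. Fix integers $T,X\ge1$ and put

$$q=\lceil4\pi\sqrt T\rceil,\qquad\alpha=2\pi/q,\qquad\beta=\tfrac12T\alpha\sin\alpha\cos^{T-1}\alpha,\qquad\Gamma=3T+2.$$

A state consists of a *clock* in $\mathbb Z_\Gamma$, a *counter* $x\in\{1,\dots,X\}$, and a *register*. We write $x\oplus b$ for $x+b$ clipped to $\{1,\dots,X\}$. Fix functions $\mu_0,\mu_1$ of $x$ with $|\mu_0|+|\mu_1|\le\frac12$ and $\sum_x\mu_0(x)=0$. Let $\bar\mu_1$ be the average of $\mu_1$.

For $\sigma=\pm1$, the MDP $\mathcal M_\sigma$ repeats the following cycle of $\Gamma$ steps, beginning at clock $0$ with an empty register. Rewards are $\pm1$, drawn with fresh randomness, and have mean zero unless stated otherwise.

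1. **Load (one step).** The register receives $z\in\mathbb Z_q$ with probability $(1+\alpha\cos\alpha z)/q$.
2. **Write ($T$ steps).** Each step sets $z\leftarrow z+a$.
3. **Wait ($T$ steps).** The first step replaces $z$ by a sign $y$ with mean $\sin\alpha z$. Every reward in this phase has mean $\sigma\mu_0(x)/(3T)$.
4. **Push (one step).** Draw a sign $b$ with mean $-\beta a$. With probability $1/3$, set $x\leftarrow x\oplus b$ and empty the register.
5. **Release ($T$ steps).** At the $j$th step, a nonempty register is emptied with probability $1/(T-j+1)$. When this happens, a fair coin selects either a *move*, which sets $x\leftarrow x\oplus y$, or a *payment*, whose reward has mean $\sigma(\mu_0(x)+y\mu_1(x))$.

We keep only reachable states. Each cycle has one of three equally likely *types*: push, move or payment. In the last two, the release time is uniform over its phase. We use two choices of parameters.

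- **Instance A:** $X=1$, $\mu_0=0$ and $\mu_1=\frac12$.
- **Instance B:** $X\ge2$, and $\mu_0(x)+y\mu_1(x)=v(x)-v(x\oplus y)$ for $y=\pm1$, where $v(x)=\frac14\cos\big(\pi(x-\frac12)/X\big)$.

In Instance B a payment exactly offsets the change in value caused by a move, so the Q-function does not reveal the register. The push offsets the effect of $\theta$ on the moves, so the log density gradient stays bounded although the counter mixes slowly.

**Lemma 2.** *Both instances satisfy Assumption 1. Moreover $\frac1{25}\le\beta\le\frac18$ and $\nabla J=\sigma\beta\bar\mu_1/(3\Gamma)$. In Instance B, $Q$ depends only on $\sigma$, the clock, the counter and the action, and*

$$\|\mu_0\|_\infty\le2/X^2,\qquad\|\mu_1\|_\infty\le1/X,\qquad\bar\mu_1\ge1/(3X).$$

Call an estimator *blind* if it observes the clock, counter and rewards, but not the register.

**Lemma 3.** *For any blind estimator, the Kullback–Leibler divergence between its transcripts under $\mathcal M_+$ and $\mathcal M_-$ is at most*

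$$\kappa=\frac{50m}{T^2}\left(\|\mu_0\|_\infty^2+\mathbf 1\{L>T\}\frac{\|\mu_1\|_\infty^2}{T}\right).$$

Splitting each state into many randomly labeled copies makes every estimator effectively blind.

**Lemma 4.** *Suppose $\kappa\le1/4$. There is a finite family of MDPs on a common state space, each obtained by splitting the states of $\mathcal M_+$ or $\mathcal M_-$, with the following properties. Each member inherits $u^\star,V,Q$ and $\nabla J$. The clock and counter are the same functions of the state in all members. Every estimator has expected error at least $|\nabla J|/2$ on some member.*

These lemmas are proved in Appendices A.3–A.5.

### 5.3 Proof of Theorem 1

*Upper bounds.* Apply Proposition 1 with $\ell=\min(L,\lfloor m^{1/3}\rfloor)$ and $\ell=\min(L,\lfloor m^{1/4}\rfloor)$, respectively. For $\mathfrak R_{\rm ldg}$, apply Theorem 2 with $W=1$ and $\lfloor m/3\rfloor$ in place of $m$, and integrate over $\delta$. If $m<3$, output zero.

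*Lower bound for $\mathfrak R_{\rm none}$.* Take Instance A with $R=\lceil4m^{1/3}\rceil$ and $T=\min(L,R)$. If $L>T$ then $T=R$, so $\kappa\le12.5m/R^3\le1/4$. By Lemmas 2 and 4, the risk is at least $c/T\ge c(L^{-1}+m^{-1/3})$.

*Lower bound for $\mathfrak R_Q$.* Take Instance B with

$$R=\lceil6m^{1/4}\rceil,\qquad T=\min(L,R),\qquad X=\lceil R/\sqrt T\rceil\ge2.$$

Then $T^2X^4\ge R^4$. If $L>T$, then also $T^3X^2\ge R^4$. Hence $\kappa\le250m/R^4\le1/4$.

By Lemma 2, the whole family of Lemma 4 has only two Q-functions. They form one class that is admissible for every member, so giving it to the estimator does not affect Lemma 4. The risk is therefore at least

$$\frac c{TX}\ge\frac c{R\sqrt T}\ge c\,(m^{-1/4}L^{-1/2}+m^{-3/8}).$$

*Lower bound for $\mathfrak R_{\rm ldg}$.* Take one state and rewards $\pm1$ with mean $\sigma a/(5\sqrt m)$. Then $u^\star=V=0$ and $\nabla J=\sigma/(5\sqrt m)$. By (9) below, the divergence between transcripts is at most $16/75$. Pinsker's inequality and (10) give risk at least $c/\sqrt m$. ∎

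Periodicity of the clock is inessential. If each step leaves the state unchanged and pays zero with probability $1/2$, the chains become aperiodic. This preserves $u^\star$ and $V$, halves the gradient, and can be simulated from the original MDP.

## 6 Log Density Gradient on a Single Trajectory

Fresh stationary states may be expensive, so we now allow only one on-policy trajectory $s_0,a_0,r_0,\dots,s_m$ with $s_0\sim d$. Without mixing, it may miss most of the state space. The natural benchmark is then actor-critic with the *exact* Q-function:

$$\bar\rho_m=\frac1m\sum_{t<m}\rho(s_t),\qquad\rho(s)=\sum_a\pi(a\mid s)g(s,a)Q(s,a).$$

Suppose that both classes are given. Following the min-max principle of Uehara et al. (2020) and Katdare et al. (2024), set

$$\hat u\in\arg\min_{u\in\mathcal U}\max_{v\in\mathcal V}\Big\|\frac1m\sum_{t<m}(u(s_t)+g_t)(v(s_{t+1})-v(s_t))\Big\|.$$

Return $\hat G=\frac1m\sum_{t<m}(\hat u(s_t)+g_t)(r_t-\hat J)$, where $\hat J$ is the mean observed reward.

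**Theorem 3.** *Under Assumption 1, with probability at least $1-\delta$,*

$$\|\hat G-\bar\rho_m\|\le C\sqrt{\log(2N/\delta)/m}.$$

*Now restrict to instances where the exact critic works, in the sense that $\mathbb E\|\bar\rho_m-\nabla J\|\le m^{-1/2}$. On these, the minimax error from one trajectory is at most $C\sqrt{(\log N)/m}$ with both classes, and at least $c\,m^{-3/8}$ with the Q-function class alone.*

The proof is in Appendix A.6. By conditioning, the first bound also holds from any fixed initial state, with $\delta\,d(s_0)$ in place of $\delta$ inside the logarithm.

## 7 Conclusion and Future Work

A model of the log density gradient gives the parametric rate for average reward policy gradient estimation, uniformly in the mixing time. A model of the Q-function does not, whatever the algorithm or rollout length.

Our comparison is between classes of equal size, and it does not say which kind is easier to specify in an application. It also concerns one gradient estimate, not the total cost of optimizing a policy. Two questions remain open: whether the separation extends to that total cost, and what rate a log density gradient class alone gives on a single trajectory.

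## References

- J. Baxter and P. Bartlett. Infinite-horizon policy-gradient estimation. *JAIR*, 2001.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- C. Comte, M. Jonckheere, J. Sanders and A. Senen-Cerda. Score-aware policy-gradient and performance guarantees using local Lyapunov stability. *JMLR*, 2025.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*, 2022.
- P. Gaillard, G. Stoltz and T. van Erven. A second-order bound with excess losses. *COLT*, 2014.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- A. Huang and N. Jiang. Occupancy-based policy gradient: estimation, convergence, and optimality. *NeurIPS*, 2024.
- Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. *COLT*, 2024.
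- N. Kallus and M. Uehara. Statistically efficient off-policy policy gradients. *ICML*, 2020.
- P. Katdare, A. Joshi and K. Driggs-Campbell. Towards provable log density policy gradient. arXiv:2403.01605, 2024.
- W. Koolen, P. Grünwald and T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. *NeurIPS*, 2016.
- P. Liu et al. Model selection for off-policy evaluation: new algorithms and experimental protocol. 2025.
- Q. Liu, L. Li, Z. Tang and D. Zhou. Breaking the curse of horizon: infinite-horizon off-policy estimation. *NeurIPS*, 2018.
- R. Liu and A. Olshevsky. Temporal difference learning as gradient splitting. *ICML*, 2021.
- T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.
- V. Mnih et al. Asynchronous methods for deep reinforcement learning. *ICML*, 2016.
- T. Morimura, E. Uchibe, J. Yoshimoto, J. Peters and K. Doya. Derivatives of logarithmic stationary distributions for policy gradient reinforcement learning. *Neural Computation*, 2010.
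- C. Ni et al. Optimal estimation of policy gradient via double fitted iteration. *ICML*, 2022.
- Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- R. Sutton, D. McAllester, S. Singh and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 1999.
- H. Tian, Z. Chen, I. Paschalidis and A. Olshevsky. Bridging the gap between average and discounted TD learning. arXiv:2605.02103, 2026.
- M. Uehara, J. Huang and N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. *ICML*, 2020.
- L. van der Laan and N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.
- R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

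## A Appendix

We use one concentration inequality (Pinelis, 1994). If $Y_1,\dots,Y_m$ are martingale differences in a Euclidean space with $\|Y_t\|\le B$, then with probability at least $1-\delta$,

$$\Big\|\sum_tY_t\Big\|\le B\sqrt{2m\log(2/\delta)}.\tag{5}$$

Along an on-policy trajectory, put $\xi_t=r_t-J+V(s_{t+1})-V(s_t)$. These are martingale differences, bounded by $4$ under Assumption 1, and

$$\sum_{j=t}^{\ell-1}(r_j-J)=\sum_{j=t}^{\ell-1}\xi_j+V(s_t)-V(s_\ell).\tag{6}$$

### A.1 Proof of Theorem 2

Let $\bar u\in\mathcal U$ attain $\epsilon_0$. Put $\omega_t=\eta\psi_t(\bar u)$, $f_t=u_t-\bar u$ and $D_t=\|f_t\|_{\rm D}$. Let $\mathbb E_t$ condition on the first $t-1$ transitions.

**Step 1: a deterministic bound.** We have $p_{m+1}(\bar u)\le1$, and $\log(1+\omega)\ge\omega-\omega^2$ for $|\omega|\le1/8$. Hence, with $\Lambda=\log N$,

$$\sum_{t\le m}(\omega_t-\omega_t^2)\le\Lambda.\tag{7}$$

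**Step 2: mean and variance.** Write $u_t+g=(u^\star+g)+f_t+(\bar u-u^\star)$ in the definition of $\psi_t(\bar u)$. Apply (2) coordinatewise to the first term, (3) to the second, and Cauchy–Schwarz to the third. This gives

$$\mathbb E_t\psi_t(\bar u)\ge\tfrac12D_t^2-\epsilon_0D_t\ge\tfrac14D_t^2-\epsilon_0^2.$$

Since $\|u_t+g\|\le2W$, we also have $\mathbb E_t\psi_t(\bar u)^2\le4W^2D_t^2$.

**Step 3: the fast rate.** For $|\omega|\le1/8$ we have $e^{-\omega+\omega^2}\le1-\omega+2\omega^2$. Using $8\eta W^2=1/8$, we obtain

$$\mathbb E_te^{-\omega_t+\omega_t^2}\le\exp\big(-\tfrac\eta8D_t^2+\eta\epsilon_0^2\big).$$

Thus $\exp\sum_t(-\omega_t+\omega_t^2+\frac\eta8D_t^2-\eta\epsilon_0^2)$ has expectation at most $1$. Markov's inequality, (7) and convexity show that, with probability at least $1-\delta/2$,

$$\|\hat u-\bar u\|_{\rm D}^2\le\frac1m\sum_tD_t^2\le\frac{512W^2(\Lambda+\log(2/\delta))}m+8\epsilon_0^2.$$

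**Step 4: the gradient.** Given $\hat u$, the summands of $\hat G$ are independent, bounded by $4W$, and have mean $G=\mathbb E[(\hat u(s)+g(s,a))(r-J)]$. By (1), (4) and $\operatorname{Var}(r)\le1$,

$$\|G-\nabla J\|\le\|V\|_d\|\hat u-\bar u\|_{\rm D}+\epsilon_0.$$

Bounding $\|\hat G-G\|$ by (5) proves the first claim.

**Linear classes.** Steps 2–4 use only (7) and the fact that $u_t$ is predictable and bounded by $W$. We obtain (7) from the online Newton step of Hazan et al. (2007). Regard $k\times n$ matrices as vectors. Set $\zeta_1=0$, $u_t=\zeta_t^T\Phi$, and

$$h_t=(\Phi(s_t')-\Phi(s_t))(u_t(s_t)+g_t)^T,\qquad A_t=(\eta W)^{-2}I+\sum_{i\le t}h_ih_i^T.$$

Let $\zeta_{t+1}$ be the projection of $\zeta_t+A_t^{-1}h_t/(2\eta)$ onto the ball of radius $W$, in the norm defined by $A_t$. For $\bar u=\bar\zeta^T\Phi$ we have $\omega_t=\eta\langle h_t,\bar\zeta-\zeta_t\rangle$. Since projection does not increase distance,

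$$\eta^2\|\zeta_{t+1}-\bar\zeta\|_{A_t}^2\le\eta^2\|\zeta_t-\bar\zeta\|_{A_{t-1}}^2+\omega_t^2-\omega_t+\tfrac14h_t^TA_t^{-1}h_t.$$

Sum over $t$, using $h_t^TA_t^{-1}h_t\le\log(\det A_t/\det A_{t-1})$ and $\eta W\|h_t\|\le1$. This gives (7) with $\Lambda=1+kn\log(1+m)$. ∎

### A.2 Proof of Proposition 1

Let $k=\lfloor m/(3\ell)\rfloor$. If $k=0$, output zero, which has error at most $2$. Otherwise $k\ell\ge m/6$. Collect three batches, each of $k$ rollouts of length $\ell$.

**Average reward.** Let $\hat J$ be the mean reward in the first batch. By (6), $\mathbb E(\hat J-J)^2\le C/m$.

**Critic.** For a critic $\hat V$, write $\Delta=\hat V-V$ and $D^2=\mathbb E[(\Delta(s_\ell)-\Delta(s_0))^2]$, where the expectation is over a fresh rollout. With no class, take $\hat V=0$, so $D\le2$.

With a class, we use a pairwise tournament in the spirit of P. Liu et al. (2025). Let $\hat F(v,v')$ be the average over the second batch of

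$$(v-v')(s_0)\Big(v(s_0)-v(s_\ell)-\sum_{t<\ell}(r_t-\hat J)\Big),$$

and take $\hat V\in\arg\min_{v\in\mathcal V}\max_{v'\in\mathcal V}\hat F(v,v')$. Define

$$F(v,v')=\mathbb E\big[(v-v')(s_0)\big((v-V)(s_0)-(v-V)(s_\ell)\big)\big],\qquad E=\max_{v,v'}|\hat F-F|.$$

By (6), $\hat F-F$ is a sum of three terms: a centered average of $k$ bounded independent variables, $1/k$ times a sum of $k\ell$ bounded martingale differences, and a term bounded by $2\ell|\hat J-J|$. So (5) and a union bound give $\mathbb EE\le C\ell\sqrt{(\log N)/m}$.

We have $F(V,\cdot)=0$. Also $F(\hat V,V)=D^2/2$, by the argument for (3). The choice of $\hat V$ therefore gives $D^2/2\le2E$, and so

$$\mathbb ED\le C\sqrt\ell\,\big((\log N)/m\big)^{1/4}.$$

**Gradient.** Let $\hat G$ be the average over the third batch of

$$Y=\frac1\ell\sum_{t<\ell}g_t\Big(\sum_{j=t}^{\ell-1}(r_j-\hat J)+\hat V(s_\ell)\Big).$$

Condition on the first two batches. Put $Z_j=\sum_{t\le j}g_t$ and $Z_{-1}=0$. This is a centered martingale with $\mathbb E\|Z_j\|^2\le\ell$. By (6),

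$$\ell Y=\sum_{j<\ell}\xi_jZ_{j-1}+\sum_{j<\ell}(\xi_j+V(s_j))g_j+Z_{\ell-1}\Delta(s_\ell)+(J-\hat J)\sum_{j<\ell}Z_j.$$

The four terms have root mean square at most $4\ell$, $5\ell$, $2\ell$ and $\ell^{3/2}|J-\hat J|$. Averaging over $\hat J$, the sampling error of $\hat G$ is thus at most $C/\sqrt k$ in expectation.

The first and last terms have mean zero, and the second has mean $\ell\nabla J$. For the third, differentiate $\mathbb E_\theta[\Delta(s_\ell)-\Delta(s_0)]=0$ with $\Delta$ held fixed. Since $\mathbb E[Z_{\ell-1}\Delta(s_0)]=0$, this gives

$$\mathbb E[Z_{\ell-1}\Delta(s_\ell)]=-\mathbb E[u^\star(s_0)(\Delta(s_\ell)-\Delta(s_0))],$$

which has norm at most $D$. Hence $\mathbb E\|\hat G-\nabla J\|\le C\sqrt{\ell/m}+\mathbb ED/\ell$, and both bounds follow. ∎

### A.3 Proof of Lemma 2

The choice of $q$ gives $\frac19\le T\alpha^2\le\frac14$. Hence $\sin\alpha\ge0.95\alpha$ and $\cos^{T-1}\alpha\ge1-T\alpha^2/2\ge7/8$, which give the bounds on $\beta$.

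**The register.** Let $\Sigma_j$ be the sum of the first $j$ write actions. Given these actions, $z$ has law $(1+\alpha\cos(\alpha z-\alpha\Sigma_j))/q$. Summing against $\sin\alpha z$ gives

$$\mathbb E[y\mid\text{write actions}]=\tfrac\alpha2\sin(\alpha\Sigma_T).\tag{8}$$

Under $\pi_\theta$, we have $\mathbb E_\theta e^{i\alpha\Sigma_j}=(\cos\alpha+i\tanh\theta\sin\alpha)^j$, whose derivative at zero is $ij\sin\alpha\cos^{j-1}\alpha$. Therefore $\mathbb E_0y=0$ and $\partial_\theta\mathbb E_\theta y|_{0}=\beta$. Moreover, each value of $z$ has probability at least $1/(2q)$, with derivative at most $T\alpha^2/q\le1/(4q)$ in absolute value. The score of $z$ is thus bounded by $1/2$.

**The counter.** Let $K_\pm$ be the kernels $x\mapsto x\oplus(\pm1)$. Over one cycle, the counter has kernel

$$\tfrac13(I+K_++K_-)+\tfrac16(\mathbb E_\theta y-\beta\tanh\theta)(K_+-K_-).$$

At $\theta=0$ this kernel is symmetric and irreducible, and its derivative vanishes. Its stationary law $\nu_\theta$ is therefore uniform at $\theta=0$ and has zero derivative there.

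**The log density gradient.** A sample from $d_\theta$ is the state at a uniform clock time in a cycle started from $x\sim\nu_\theta$. At clock $0$, this gives $u^\star=0$. While the register holds $z$, it gives $|u^\star|\le1/2$.

At later times, the state is a function of the independent variables $x,y,b$ and of coins whose law does not depend on $\theta$. Their joint score is $\beta y-\beta b$. The score of the state is a conditional expectation of this, so $|u^\star|\le2\beta\le1/4$.

**The gradient.** Adding the wait rewards and the payment gives

$$J(\theta)=\frac\sigma{3\Gamma}\sum_x\nu_\theta(x)\big(2\mu_0(x)+\mu_1(x)\mathbb E_\theta y\big).$$

So $J(0)=0$ and $\nabla J=\sigma\beta\bar\mu_1/(3\Gamma)$.

**Values in Instance A.** The expected reward remaining in the current cycle is bounded by $1/2$ and vanishes at clock $0$. It therefore solves the Bellman equation. After centering, $|V|\le1$.

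**Values in Instance B.** The formula for $v$ satisfies $v(0)=v(1)$ and $v(X+1)=v(X)$, so $v(x\oplus y)=v(x+y)$. Consequently

$$\mu_0=\Big(1-\cos\frac\pi X\Big)v,\qquad\mu_1(x)=\frac{v(x-1)-v(x+1)}2,\qquad\bar\mu_1=\frac{\cos(\pi/2X)}{2X}.$$

These give the three stated bounds. They also give $\sum_x\mu_0(x)=0$, while $|v|\le\frac14$ gives $|\mu_0|+|\mu_1|\le\frac12$.

We claim that $V=\sigma\big(v(x)-\frac j{3T}\mu_0(x)\big)$ at the state reached after $j$ wait steps, for $1\le j\le T$, and that $V=\sigma v(x)$ elsewhere. We check the Bellman equation phase by phase.

- In load and write steps, $V$ does not change and the mean reward is zero.
- In a wait step, $V$ falls by exactly the mean reward.
- In the push step, $\mathbb E[V(s')\mid s,a]=\sigma(v-\frac13\mu_0+\frac13\beta a\mu_1)(x)=V(s)+\frac13\sigma\beta a\mu_1(x)$. The last term averages to zero over $a$.
- In a release step, a move changes $V$ by $\sigma(v(x\oplus y)-v(x))$. A payment is equally likely and has the opposite mean reward.

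This function has stationary mean zero, because $x$ is uniform at every clock time, and it is bounded by $1$. The same computation shows that

$$Q(s,a)=V(s)+\tfrac13\sigma\beta a\mu_1(x)\,\mathbf 1\{\text{push step}\},$$

which does not involve the register. ∎

### A.4 Proof of Lemma 3

Draw the type and release time of each cycle in advance. Generate each rollout start by choosing a uniform clock time and running a cycle up to that time, from a uniform counter and with uniform actions. Reveal the type whenever the estimator enters a cycle, which can only increase the divergence.

Call the part of a rollout inside one cycle a *segment*. The register is empty at the end of each cycle. So, given the clock, counter and type at the start of a segment, its hidden variables are independent of the earlier transcript.

We apply the chain rule for divergence. For two random signs with means $p,p'\in[-\frac12,\frac12]$, the chi-square bound gives

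$$\mathrm{KL}\le\tfrac43(p-p')^2.\tag{9}$$

The state dynamics do not depend on $\sigma$. Given the observed counter, wait rewards are independent of all hidden variables. Hence only two kinds of observation have a conditional law that depends on $\sigma$: wait rewards, and release rewards in payment cycles. Each wait reward contributes at most $\|\mu_0\|_\infty^2/T^2$.

Consider a segment of a payment cycle that contains a release step. The counter is constant throughout the segment. Let $\bar y$ be the conditional mean of $y$ just before the first observed release step. It does not depend on $\sigma$.

Given the write actions, the observations up to that point carry no information on $y$. So (8) gives $|\bar y|\le\alpha/2$, however the actions were chosen. If $L\le T$, the segment cannot contain a write step, because the wait phase lasts $T$ steps. Then $\Sigma_T$ is symmetric and independent of the transcript, so $\bar y=0$. In all cases,

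$$\bar y^2\le\mathbf 1\{L>T\}/T.$$

Put $\mu=\mu_0(x)+\bar y\mu_1(x)$, so that $|\mu|\le1/2$. The payment time is uniform and independent of $y$, and actions have no effect in this phase. The first $j$ observed release rewards therefore have joint probability

$$2^{-j}\Big(1+\frac{\sigma\mu}T\sum_{i\le j}r_i\Big).$$

The conditional mean of $r_j$ is thus $\sigma\mu/(T+\sigma\mu\sum_{i<j}r_i)$. Its absolute value is at most $2|\mu|/(T+1)\le1/2$. By (9), this reward contributes at most

$$\frac{64\mu^2}{3T^2}\le\frac{50}{T^2}\big(\|\mu_0\|_\infty^2+\bar y^2\|\mu_1\|_\infty^2\big).$$

Summing over at most $m$ transitions proves the lemma. ∎

### A.5 Proof of Lemma 4

Let $M=32m^2$. For each pair $o$ of clock and counter, let $H_o$ be the set of possible register contents. Choose a bijection

$$\phi_o:H_o\times\{1,\dots,M\}\to\{1,\dots,M|H_o|\}.$$

The MDP $\mathcal M_{\sigma,\phi}$ runs $\mathcal M_\sigma$ and presents the state $(o,h)$ as $(o,\phi_o(h,i))$, with a fresh uniform index $i$ at each visit. For every $\theta$, each copy has stationary mass $d_\theta(o,h)/M$. So $u^\star,V,Q$ and $\nabla J$ are inherited.

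Draw the bijections independently and uniformly. An estimator observes at most $2m$ states. Drawing their indices without replacement instead changes the transcript law by at most $2m^2/M=1/16$ in total variation. After this change, each label is uniform among the labels not yet used for its $o$, whatever the register contains. A blind estimator can generate such labels itself.

Let $P_\sigma$ be the transcript law averaged over $\phi$. Lemma 3 and Pinsker's inequality give

$$\mathrm{TV}(P_+,P_-)\le\tfrac18+\sqrt{\kappa/2}<\tfrac12.$$

With $\varepsilon=|\nabla J|$, we always have $|\hat G-\varepsilon|+|\hat G+\varepsilon|\ge2\varepsilon$. Integrating against $\min(P_+,P_-)$ gives

$$\max_\sigma\mathbb E_\sigma|\hat G-\sigma\varepsilon|\ge\varepsilon\big(1-\mathrm{TV}(P_+,P_-)\big).\tag{10}$$

Some pair $(\sigma,\phi)$ therefore has expected error at least $\varepsilon/2$. ∎

### A.6 Proof of Theorem 3

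**Upper bound.** We use a forward-backward martingale decomposition, in the manner of Lyons and Zheng (1988). Put $\chi_t=u^\star(s_t)+g_t-u^\star(s_{t+1})$. Equation (2), stationarity and $\mathbb E[g_t\mid s_t]=0$ give $\mathbb E[\chi_t\mid s_{t+1}]=0$. By the Markov property, $\chi_tv(s_{t+1})$ is then a martingale difference sequence in reversed time, for any fixed $v$. Also,

$$(u^\star(s_t)+g_t)(v(s_{t+1})-v(s_t))=\chi_tv(s_{t+1})-g_tv(s_t)+(u^\star v)(s_{t+1})-(u^\star v)(s_t).$$

The second term on the right is a forward martingale difference, and the last two telescope. For fixed $u$, the sequence $(u(s_t)+g_t)\xi_t-\rho(s_t)$ is another bounded martingale difference sequence.

Let $\varepsilon=C\sqrt{\log(2N/\delta)/m}$. By (5), (6) and a union bound, the following hold together with probability at least $1-\delta$:

1. The min-max objective at $u^\star$, and hence at $\hat u$, is at most $\varepsilon$.
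2. For every $u\in\mathcal U$, we have $\|\frac1m\sum_t(u(s_t)+g_t)\xi_t-\bar\rho_m\|\le\varepsilon$.
3. $|\hat J-J|\le\varepsilon$.

Substitute $r_t-\hat J=\xi_t-(V(s_{t+1})-V(s_t))+J-\hat J$ into $\hat G$. Since $V\in\mathcal V$, the three bounds give $\|\hat G-\bar\rho_m\|\le4\varepsilon$. Integrating over $\delta$ gives the minimax upper bound.

**Lower bound.** One trajectory is a special case of the sampling model with $L=\infty$. By Section 5.3, it suffices to show that Instance B satisfies $\mathbb E|\bar\rho_m-\nabla J|\le m^{-1/2}$.

In that instance, $\rho=\frac13\sigma\beta\mu_1(x)$ at push steps and $\rho=0$ elsewhere. Condition on the initial clock. The number $k\le m$ of push steps is then fixed, with $|k-m/\Gamma|\le1$. The counters at these steps form a stationary chain with symmetric kernel $\frac13(I+K_++K_-)$.

The nontrivial eigenvalues of this kernel are $\frac13+\frac23\cos(\pi j/X)$ for $1\le j<X$, and they have modulus at most $1-X^{-2}$. The sum of $\mu_1$ over the push steps thus has variance at most $2kX^2\|\mu_1\|_\infty^2\le2m$. Hence

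$$\mathbb E|\bar\rho_m-\nabla J|\le\frac\beta{3m}\big(\sqrt{2m}+1\big)\le m^{-1/2}.\qquad∎$$
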